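# On Kernels, Margins, and Landmarks Chosen Without Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan, Blum and Vempala showed that data with margin $\gamma$ under a kernel $K$ is linearly separable up to error $\varepsilon$ in the features $K(x,z_1),\dots,K(x,z_d)$, when the *landmarks* $z_i$ are $O(1/(\varepsilon\gamma^2))$ unlabeled examples. We ask whether the landmarks can be chosen before any data is seen, with the features left exactly as they are.

For the Gaussian kernel on $\mathbb R^n$ they can. We give a random set of $\gamma^{-2-o(1)}\log^2(1/\varepsilon)$ landmarks that works, with constant probability, for any distribution of margin $\gamma$, whatever its dimension, location and diameter. The exponent of $\gamma$ is optimal. By contrast, landmarks selected from the data without labels must number $\Omega(1/(\varepsilon\gamma^2))$ in the worst case. We also show that one fixed set of $\mathrm{poly}(n,1/\gamma)$ landmarks separates every data set of margin $\gamma$ exactly. For the polynomial kernel of degree $p$, $\mathrm{poly}(p,1/\gamma,1/\varepsilon)$ landmarks chosen without data suffice.

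The landmarks have to be designed: polynomially many uniformly random ones fail for the homogeneous polynomial kernel, and for the Gaussian kernel on a large ball. Our positive results concern separability in exact arithmetic. For the Gaussian kernel on all of $\mathbb R^n$, we show that the margin cannot be kept as well.

## 1 Introduction

The simplest way to turn a kernel into features is to pick a set $Z$ of landmarks and describe each example by its similarities to them:
$$F_Z(x)=\big(K(x,z)\big)_{z\in Z}.$$
Balcan, Blum and Vempala [2] proved that this preserves approximate separability of large-margin data when $Z$ consists of $O(\frac1\varepsilon[\frac1{\gamma^2}+\ln\frac1\delta])$ examples from the data distribution. They showed that for an arbitrary black-box kernel no efficient mapping can do without examples. They also asked whether, for standard kernels, evaluating $K$ at well-chosen or random points might be enough.

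If the mapping may process kernel values freely, the answer is now known. Random Fourier features [13] and tensor sketches [1] need no data, and for the Gaussian kernel the linear measurements they use can be read off from logarithms of kernel values. These mappings replace the features $K(x,z)$ by different ones. Our question is whether $F_Z$ *itself* can be made oblivious. Equivalently, can the centers of a radial basis function network of given bandwidth be fixed in advance, so that training only the output layer solves any large-margin problem?

There is good reason to expect a negative answer. In high dimension, or on an unbounded domain, a landmark chosen without data is typically almost orthogonal in the $\phi$-space to every example. The argument of [2], which projects the target onto the span of the landmarks, then gives nothing. The earlier bounds that we know for data-independent landmarks reflect this. Independent Gaussian landmarks give the positive random features of [3], whose variance is exponential in the squared radius of the data (see [16] for a related lower bound). Nearly coincident landmarks simulate polynomials [7], but spanning all polynomials of degree $t$ takes $\binom{n+t}{t}$ of them.

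Our main result is that the answer is nevertheless positive. For the Gaussian kernel,
$$d=\gamma^{-2-o(1)}\log^2(1/\varepsilon)\log(1/\delta)$$
oblivious landmarks give error at most $\varepsilon$ with probability $1-\delta$, with no dependence on dimension or radius. This is close to the dimension $O(\gamma^{-2}\log\frac1{\varepsilon\delta})$ of a random projection of the $\phi$-space. In its dependence on $\varepsilon$, it is exponentially better than any label-blind choice of landmarks from the data. As in [2], a polylogarithmic dependence on $1/\varepsilon$ lets us make a whole training sample separable, so that any zero-noise linear-separator algorithm can be run on the raw kernel values.

Several ingredients come from earlier work. Locally we simulate the features of Rahimi and Recht [13]. We cut space by random slabs, as in locality-sensitive hashing [6]. We glue local classifiers using a convex piecewise linear exponent, which is the idea behind Viro's patchworking [14]. We reserve landmarks for the pieces with a weighted form of the universal trees used for parity games [4, 9]. Our lower bound for random landmarks differs from those for random features in [10, 15] in that the targets have a large margin, so a good choice of features does exist.

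**Outline of results:** Section 3 treats the Gaussian kernel when the data lies in a ball. Section 4 removes the radius (Theorem 1) and gives a single set of $\mathrm{poly}(n,1/\gamma)$ landmarks that works for all data at once, with no error (Theorem 2). Section 5 treats the polynomial kernel (Theorem 3). Section 6 shows that neither examples nor uniformly random points (Theorem 4) can replace our landmarks, and that the margin must be given up.

## 2 Notation and Definitions

Let $K(x,z)=\phi(x)\cdot\phi(z)$, and let $P$ be a distribution over examples $x$ with labels $\ell(x)\in\{-1,1\}$. A labeled set has *margin* $\gamma$ if some unit vector $w$ satisfies $\ell(x)\,w\cdot\phi(x)\ge\gamma|\phi(x)|$ throughout the set. The distribution $P$ has margin $\gamma$ if some set of probability 1 does. The *error* of $F_Z$ on $P$ is
$$\inf_v\ \Pr_{x\sim P}\big[\ell(x)\,v\cdot F_Z(x)\le0\big].$$
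As in [2], separators pass through the origin.

An *oblivious scheme* is a distribution over finite sets $Z\subset\mathbb R^n$ that depends only on $K$ and on the parameters $\gamma,\varepsilon,\delta\in(0,\frac12]$. Adding landmarks never increases the error. So a scheme that succeeds with probability $\frac12$ gives one that succeeds with probability $1-\delta$, by taking the union of $\lceil\log_2(1/\delta)\rceil$ independent copies.

The Gaussian kernel is $K(x,z)=e^{-|x-z|^2/2}$; any other known bandwidth is a rescaling. The polynomial kernel is $(x\cdot z)^p$ on nonzero vectors, or $(1+x\cdot z)^p$. We write $C,C_0$ for large absolute constants. For a standard normal $\zeta$ we use $\Pr[|\zeta|>a]\le2e^{-a^2/2}$ and $\Pr[|\zeta|<a]\le a$.

## 3 A simpler construction

In this section and the next, $K$ is the Gaussian kernel and $A\subset\mathbb R^n$ is a labeled set of margin $\gamma$, witnessed by $w$.

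An *exponential sum on $Z$* is a real linear combination of the functions $e^{z\cdot x}$, $z\in Z$. Since
$$K(x,z)=e^{-|x|^2/2}\,e^{-|z|^2/2}\,e^{z\cdot x},$$
linear separators over $F_Z$ have exactly the same sign patterns as exponential sums on $Z$. This space of functions is invariant under translating $x$, which is why the landmarks need not be near the data.

We first show that landmarks along a segment can simulate a Fourier feature.

**Lemma 1.** *For each integer $r\ge1$ there is a complex linear combination $E_r(u)$ of $e^{su/r}$, $s=0,\dots,r$, such that $|E_r(u)-e^{\mathrm iu}|\le2^{-r}$ for real $|u|\le r/9$, and $|E_r(u)|\le4^re^{|u|}$ for all real $u$.*

*Proof.* Put $y=e^{u/r}-1$ and $E_r(u)=\sum_{s\le r}\binom{\mathrm ir}{s}y^s$. This is a truncation of the binomial series for $(1+y)^{\mathrm ir}=e^{\mathrm iu}$. We have $|\binom{\mathrm ir}s|\le\binom{r+s-1}s$, which is at most $4^s$ for $s\ge r$. If $|u|\le r/9$ then $|y|\le1/8$, so the omitted terms total at most $\sum_{s>r}2^{-s}=2^{-r}$. For any real $u$ and $s\le r$ we have $|y|^s\le e^{|u|}$, and $\sum_{s\le r}\binom{r+s-1}s=\binom{2r}r\le4^r$. ∎

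The *$r$-step star* with directions $\xi_1,\dots,\xi_q$ is the set $\{s\xi_a/r: 0\le s\le r,\ 1\le a\le q\}$.

To measure how many directions a nonempty set $S\subseteq A$ needs, let $u_S$ be the point of least norm in the closed convex hull of $\{\ell(x)\phi(x):x\in S\}$. Define $\mathrm{cost}(S)=1/|u_S|^2$. Then $1\le\mathrm{cost}(S)\le1/\gamma^2$. The vector $v_S=u_S/|u_S|^2$ has squared norm $\mathrm{cost}(S)$ and satisfies $\ell(x)\,v_S\cdot\phi(x)\ge1$ on $S$.

**Lemma 2.** *Let $\mathrm{cost}(S)\le m$, $c\in\mathbb R^n$, $\lambda>0$ and $2^r\ge64m$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_q$. One can choose an exponential sum $g$ on their $r$-step star so that for each fixed $x\in\mathbb R^n$, with probability at least $1-2qe^{-\lambda^2/2}-e^{-q/(75m)}$, both of the following hold:*

*(a) $|g(x)|\le8m\,4^re^{\lambda|x-c|}$;*

*(b) if $x\in S$ and $\lambda|x-c|\le r/9$, then $\ell(x)g(x)\ge\frac12$.*

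*Proof.* Since $K(x,x')=\mathbb E\cos(\xi\cdot(x-x'))$, the map $\phi(x)\mapsto e^{\mathrm i\xi\cdot(x-c)}$ preserves real inner products. Hence there is a complex function $\theta$ with $\mathbb E|\theta(\xi)|^2\le m$ and
$$v_S\cdot\phi(x)=\mathbb E\,\mathrm{Re}\big[\theta(\xi)e^{\mathrm i\xi\cdot(x-c)}\big].$$
Replace $\theta$ by $0$ wherever $|\theta|>8m$. This changes the expectation by at most $1/8$. Define
$$g(x)=\frac1q\sum_a\mathrm{Re}\big[\theta(\xi_a)E_r(\xi_a\cdot(x-c))\big].$$
Except with probability $2qe^{-\lambda^2/2}$, we have $|\xi_a\cdot(x-c)|\le\lambda|x-c|$ for all $a$. Lemma 1 then gives (a).

In case (b), replacing $E_r(u)$ by $e^{\mathrm iu}$ changes $g(x)$ by at most $8m2^{-r}\le1/8$. After this replacement, $\ell(x)g(x)$ is an average of independent terms with mean at least $7/8$, variance at most $m$ and magnitude at most $8m$. By Bernstein's inequality, it is below $5/8$ with probability at most $e^{-q/(75m)}$. ∎

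Suppose $P$ lies in a ball of radius $R\ge1$ with unknown center $c$. Then Lemma 2 and Markov's inequality show that one star with $\tilde O(R/\gamma^2)$ points suffices. The dependence on the radius is already linear instead of exponential.

## 4 An improved construction

To remove the radius, we cut the data into pieces of small diameter and give each piece its own star. We must bound the total cost of the pieces, stop the stars from interfering, and reserve stars of the right sizes without knowing the pieces. The next three lemmas do this. Set
$$k=\lceil3/\gamma^2\rceil,\qquad\rho=\sqrt{2\ln(8k)},$$
so that $K(x,x')\le1/(8k)$ whenever $|x-x'|\ge\rho$.

**Lemma 3.** *(a) There is a list of at most $k$ points $c\in A$, called anchors, such that $f=\sum_c\ell(c)K(c,\cdot)$ satisfies $\ell(x)f(x)>1$ on $A$. Every $x\in A$ is within $\rho$ of an anchor.*

*(b) If nonempty sets $S_1,\dots,S_t\subseteq A$ are pairwise at distance at least $\rho$, then $\sum_i\mathrm{cost}(S_i)\le k$.*

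*Proof.* (a) This is the margin Perceptron argument. Start with $v=0$, and while some $x\in A$ has $\ell(x)\,v\cdot\phi(x)\le1$, add $\ell(x)\phi(x)$ to $v$. After $t$ steps, $|v|^2\le3t$ and $w\cdot v\ge\gamma t$, so $t\le k$. At the end, each $x\in A$ has $K(x,c)>1/k$ for some anchor $c$.

(b) Let $m_i=\mathrm{cost}(S_i)$, $m=\sum_im_i$ and $v=\sum_im_iu_{S_i}$. Then $w\cdot v\ge\gamma m$, and $|u_{S_i}\cdot u_{S_j}|\le1/(8k)\le\gamma^2/24$ for $i\ne j$. So
$$\gamma^2m^2\le|v|^2\le m+\gamma^2m^2/24,$$
which gives $m\le k$. ∎

Now let $S$ be a bounded labeled set and let $t_i(x)=a_i\cdot x$, $1\le i\le h$, be linear functions. For $j\in\mathbb Z^h$ define the *cell*
$$S_j=\{x\in S:\ |t_i(x)-j_i|\le1\text{ for all }i\},$$
and let $J$ be the finite set of indices of nonempty cells. Neighboring cells may overlap.

An *addressing* is a map $\sigma:J\to\{1,\dots,N\}^h$ such that $\sigma_i(j)$ depends only on $j_1,\dots,j_i$, and is strictly increasing in $j_i$ when $j_1,\dots,j_{i-1}$ are fixed. Thus it records the order of the cells and forgets their positions. The next lemma shows that the order is all that the landmarks need to reflect.

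**Lemma 4.** *Let $\sigma$ be an addressing, and let $B\ge1$ satisfy*
$$|t_i(x)-t_i(x')|\le B\big(1+|t_1(x)-t_1(x')|\big)\quad\text{for all }x,x'\in S\text{ and all }i.\tag{1}$$
*Put $\Lambda=144NBh$ and $z_\sigma=\sum_i\Lambda^{h+1-i}\sigma_ia_i$. There are reals $b_j$ such that, for any functions $g_j$, the sum $\sum_{j\in J}e^{z_{\sigma(j)}\cdot x+b_j}g_j(x)$ has sign $\ell(x)$ at every $x\in S$ for which*
$$\ell(x)g_j(x)\ge\tfrac12\ \text{ whenever }x\in S_j,\qquad|g_j(x)|\le e^{B(1+|t_1(x)-j_1|)}\ \text{ for all }j\in J.\tag{2}$$

*Proof.* Fix a prefix $(j_1,\dots,j_{i-1})$. Let $y_1<y_2<\cdots$ be the values of $j_i$ that follow it in $J$, and let $s_1<s_2<\cdots$ be the corresponding values of $\sigma_i$. Choose affine functions $L_a$ of slope $s_a$ so that $L_1(y_1)=0$, and so that $L_a$ and $L_{a+1}$ cross at $(y_a+y_{a+1})/2$. Their upper envelope is $N$-Lipschitz and equals $L_a$ at $y_a$. Hence
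$$|L_a(t)|\le N\big(|t-y_a|+|y_a-y_1|\big).\tag{3}$$
Moreover, if $|t-y_a|\le\frac12$ and $|t-y_{a'}|>1$, then
$$L_a(t)-L_{a'}(t)\ge|t-y_{a'}|/4.\tag{4}$$
Indeed, for $a'>a$ the difference is $\sum_{b=a}^{a'-1}(s_{b+1}-s_b)\big(\frac{y_b+y_{b+1}}2-t\big)$. All terms are nonnegative, and the last is at least $\frac{y_a+y_{a'}}2-t\ge\frac{y_{a'}-t}4$. The case $a'<a$ is symmetric.

Write $L_{j,i}$ for the function attached in this way to $(j_1,\dots,j_i)$, and define $b_j$ by
$$\Phi_j(x):=\sum_i\Lambda^{h+1-i}L_{j,i}(t_i(x))=z_{\sigma(j)}\cdot x+b_j.$$
Fix $x\in S$ satisfying (2), and let $\Phi^*$ be the largest $\Phi_j(x)$ among the cells containing $x$. These cells all contribute with the correct sign, and together contribute at least $e^{\Phi^*}/2$.

Now take $j\in J$ with $x\notin S_j$, and let $i$ be the first index with $|t_i(x)-j_i|>1$. Let $j'$ agree with $j$ before position $i$, and let $j'_s$ be a nearest integer to $t_s(x)$ for $s\ge i$. Then $x\in S_{j'}$. Put $\Delta=\max(1,|t_1(x)-j_1|)$, and note that $|t_i(x)-j_i|\ge\Delta$. We compare $\Phi_{j'}(x)$ with $\Phi_j(x)$ level by level.

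- The levels before $i$ cancel.
- By (4), level $i$ favors $j'$ by at least $\Lambda^{h+1-i}\Delta/4$.
- At a level $s>i$, applying (1) to $x$ and a point of $S_j$ gives $|t_s(x)-j_s|\le B(\Delta+2)+1\le4B\Delta$. Also by (1), two indices in $J$ with the same first coordinate differ by at most $3B+2\le5B$ in coordinate $s$. So (3) gives $|L_{j,s}(t_s(x))|\le9NB\Delta$. The same bound holds for $j'$.

Therefore
$$\Phi^*-\Phi_j(x)\ge\Delta\Lambda^{h-i}(\Lambda/4-18NBh)\ge18NBh\Delta.$$
Since $|g_j(x)|\le e^{2B\Delta}$, cell $j$ contributes at most $e^{\Phi^*-16Nh}$ in magnitude. There are at most $N^h$ such cells, and $N^he^{-16Nh}<\frac12$. ∎

For $m$ a power of two, define sequences $\Sigma(1)=(1)$ and $\Sigma(m)=(\Sigma(m/2),\,m,\,\Sigma(m/2))$. The sequence $\Sigma(m)$ has length $2m-1$ and sum $m(1+\log_2m)$.

Let $\mathcal T(M,h)$ be the ordered tree of depth $h$ whose root has *capacity* $M$, and in which the children of a node of capacity $m$ have capacities $\Sigma(m)$. Each leaf has an address in $\{1,\dots,2M\}^h$. The leaf capacities sum to at most $M(1+\log_2M)^h$.

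**Lemma 5.** *Suppose the elements of $J\subset\mathbb Z^h$ have weights at least 1, with total less than $2M$. Then some addressing sends each $j$ to a leaf of $\mathcal T(M,h)$ whose capacity is more than half the weight of $j$.*

*Proof.* We claim that any sequence of weights, each at least 1 and with total less than $2m$, embeds in order into $\Sigma(m)$ so that each weight is less than twice its capacity. For $m=1$ there is at most one weight. Otherwise, take the first item at which the running total reaches $m$ (or the last item if there is none), and place it in the middle. The items on each side total less than $m$, so induction applies.

Apply the claim at the root, grouping $J$ by first coordinate, and then recursively at each child. ∎

**The scheme.** Fix an integer $1\le h\le\ln k$. Let $M$ be the least power of two that is at least $3^hk$, and set
$$N=2M,\qquad T=M(1+\log_2M)^h,\qquad W=(10k^2)^{1/h},\qquad\lambda^2=\lceil C\ln(T/\varepsilon)\rceil,$$
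$$\tau=3\lambda\rho,\qquad r=\lceil36\lambda W\tau\rceil,\qquad B=20k^2\lambda\tau+2r+\ln(16M).$$
Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_h$ and let $a_i=\omega_i/\tau$. For each leaf of $\mathcal T(M,h)$, with address $\sigma$ and capacity $m$, draw an $r$-step star with $\lambda^2m$ fresh Gaussian directions. Translate it by the vector $z_\sigma$ of Lemma 4. One copy of the scheme is the union of these stars, and $Z$ is the union of $\lceil\log_2(1/\delta)\rceil$ independent copies.

**Theorem 1.** *For every $n$ and every $P$ on $\mathbb R^n$ with margin $\gamma$ under the Gaussian kernel, $F_Z$ has error at most $\varepsilon$ with probability at least $1-\delta$. The number of landmarks is*
$$d\le k^{1+2/h}\,\big(O(\ln k)\big)^{h+5}\,\ln^2(1/\varepsilon)\ln(1/\delta).$$
*For $h=\lceil\sqrt{\ln k/\ln\ln k}\,\rceil$, this is $\gamma^{-2}e^{O(\sqrt{\ln k\ln\ln k})}\ln^2(1/\varepsilon)\ln(1/\delta)$.*

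*Proof.* One copy has at most $\lambda^2T(r+1)=O(TW\lambda^4\rho)$ points. The size bound follows from $\log_2M=O(\ln k)$ and $\ln T=O(\ln^2k)$. It remains to show that one copy succeeds with probability at least $\frac12$. Let $A$ have probability 1, and fix its anchors.

*The directions $\omega_i$.* Except with probability $\frac1{20}+\frac1{20}$, all pairs of anchors satisfy
$$\max_i|\omega_i\cdot(c-c')|\ge\frac{|c-c'|}W\qquad\text{and}\qquad|\omega_1\cdot(c-c')|\ge\frac{|c-c'|}{10k^2}.\tag{5}$$
Let $S$ be the set of $x\in A$ such that $|\omega_i\cdot(x-c)|\le\lambda|x-c|$ for all $i$ and all anchors $c$. A fixed $x\in A$ lies outside $S$ with probability at most $2khe^{-\lambda^2/2}\le\varepsilon/20$. So $P(S)\ge1-\varepsilon/2$, except with probability $\frac1{10}$. Fix $\omega_1,\dots,\omega_h$ with these properties.

*The cells.* Let $x,x'\in S$, and let $c,c'$ be anchors within $\rho$ of them. Comparing both points with $c$ gives
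$$|t_i(x)-t_i(x')|\le\frac{2\rho+|x-x'|}{3\rho}.\tag{6}$$
We also have $|\omega_i\cdot(c-c')|\le\tau\big(|t_i(x)-t_i(x')|+\frac23\big)$. Together with (5), this shows that every cell has diameter at most $4W\tau$, and that
$$|x-x'|\le10k^2\tau\big(1+|t_1(x)-t_1(x')|\big).\tag{7}$$
Inequalities (6) and (7) imply (1).

If $j\ne j'$ are congruent modulo 3, then points of $S_j$ and $S_{j'}$ differ by at least 1 in some $t_i$. By (6), these cells are at distance at least $\rho$. Applying Lemma 3(b) to each residue class gives
$$\sum_j\mathrm{cost}(S_j)\le3^hk\le M.$$
Lemma 5 now gives an addressing that sends each $j$ to a leaf of capacity $m_j>\mathrm{cost}(S_j)/2$.

*The stars.* The directions of the stars are independent of everything so far. Apply Lemma 2 to $S_j$ and the untranslated star of its leaf, with $m=2m_j$ and with any point of $S_j$ as $c$. Call the resulting function $g_j$. For a fixed $x\in S$, the conclusions of Lemma 2 hold for all $j$ except with probability
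$$2\lambda^2Te^{-\lambda^2/2}+Te^{-\lambda^2/150}\le\varepsilon/20.$$
They imply (2): the first part because $4\lambda W\tau\le r/9$, and the second by (7) and the choice of $B$. So, except with probability $\frac1{10}$, condition (2) holds on $S$ outside a set of mass at most $\varepsilon/2$.

The sum in Lemma 4 is an exponential sum on our landmarks, and it has error at most $\varepsilon$. The total failure probability is at most $0.3$. ∎

If $w$ has error $\alpha$ at margin $\gamma$, conditioning on the points that do have the margin gives error $\alpha+\varepsilon$.

By allowing a dependence on $n$, we can take $\varepsilon=\delta=0$. Some such dependence is needed: $n$ fixed landmarks lie in a hyperplane and cannot tell a point from its mirror image.

**Theorem 2.** *For all $n$ and $\gamma$ there is a set $Z\subset\mathbb R^n$ of size $\mathrm{poly}(n,1/\gamma)$ such that every labeled set $A\subset\mathbb R^n$ with margin $\gamma$ under the Gaussian kernel is linearly separable under $F_Z$, with no errors.*

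*Proof.* We use Lemma 4 with $h=1$ and new parameters. Let $W=k^2\sqrt n$ and $R=7W\rho$. Call a unit vector $u$ *good* for a list of at most $k$ points if $|u\cdot(c-c')|\ge|c-c'|/W$ for all pairs. A random $u$ fails on a given pair with probability at most $\sqrt n/W$, so it is good with probability at least $\frac12$. As the list varies, the sets of good vectors form a family of VC-dimension $O(nk^2\log k)$. By the $\varepsilon$-net theorem [8], some set $U$ of $O(nk^2\log k)$ unit vectors contains a good vector for every list.

By Hoeffding's inequality on a net, as in [13, Claim 1], there are $q=\mathrm{poly}(n,k)$ vectors $\xi_a$ of length at most $\lambda=2\sqrt{nq}$ such that
$$\Big|\frac1q\sum_a\cos(\xi_a\cdot v)-e^{-|v|^2/2}\Big|\le\frac1{8k}\qquad\text{for all }|v|\le R.$$
Set $r=\lceil9\lambda R\rceil$, $N=5k$, $B=9\lambda W\rho+2r+\ln k$ and $\Lambda=144NB$. Let $Z$ consist of the translates of the $r$-step star of the $\xi_a$ by $\Lambda\sigma u/\rho$, for $u\in U$ and $\sigma\in\{1,\dots,N\}$.

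Given $A$, take $u\in U$ good for its anchors, and put $S=A$ and $t_1(x)=u\cdot x/\rho$. Every $j\in J$ is within 2 of $t_1(c)$ for some anchor $c$. So $|J|\le N$, and we address the cells by rank. For $x,x'\in A$,
$$|x-x'|\le2\rho+W\rho\big(2+|t_1(x)-t_1(x')|\big).\tag{8}$$
Let $I_j$ list the anchors at distance less than $\rho$ from $S_j$, and define
$$g_j(x)=\sum_{c\in I_j}\frac{\ell(c)}q\sum_a\mathrm{Re}\,E_r(\xi_a\cdot(x-c)).$$
For $x\in S_j$ and $c\in I_j$, (8) gives $|x-c|\le R$. Compare $g_j(x)$ with the function $f$ of Lemma 3(a). The omitted anchors, the finite average and the use of $E_r$ each contribute an error of at most $1/8$. So $\ell(x)g_j(x)\ge\frac12$.

For any $x\in A$ and $c\in I_j$, (8) gives $|x-c|\le9W\rho(1+|t_1(x)-j|)$. Lemma 1 then gives the second part of (2). Thus Lemma 4 applies at every point of $A$. ∎

## 5 The polynomial kernel

For $K(x,z)=(x\cdot z)^p$, the landmarks $z+s\xi$, $s=0,\dots,p$, span all forms of degree $p$ in $z\cdot x$ and $\xi\cdot x$, by the Vandermonde determinant. We will use such forms to simulate cosines of the ratio $(\xi\cdot x)/(z\cdot x)$. With many base points $z$, some denominator is large at almost every $x$. The analysis uses the standard correspondence between dot-product kernels and Hermite polynomials (see, e.g., [5]).

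**Theorem 3.** *For the kernels $(x\cdot z)^p$ and $(1+x\cdot z)^p$ on $\mathbb R^n$, there is an oblivious scheme with $(p/(\gamma\varepsilon))^{O(1)}\log(1/\delta)$ landmarks such that, for every $P$ of margin $\gamma$, $F_Z$ has error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* The second kernel is the first one applied to $(1,x)$. Our landmarks almost surely have nonzero first coordinate, and scaling it to 1 only rescales the features. So consider the first kernel. We may assume $|x|=1$.

It suffices to construct a random combination $g$ of the features that errs at each fixed $x$ with probability at most $\varepsilon/2$. Markov's inequality and repetition then give the theorem.

Write the unit-norm target as $f(x)=\sum_i\alpha_i(c_i\cdot x)^p$ with $|c_i|=1$. Let $H(\xi)=\sum_i\alpha_i\mathrm{He}_p(c_i\cdot\xi)/\sqrt{p!}$, where $\mathrm{He}_p$ is the monic Hermite polynomial. For a standard Gaussian vector $\xi$, integrating by parts $p$ times gives
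$$\mathbb E\big[H(\xi)\psi(\xi\cdot x)\big]=f(x)\,\mathbb E\big[\psi^{(p)}(\zeta)\big]/\sqrt{p!}\tag{9}$$
for any polynomial or sinusoid $\psi$. In particular $\mathbb EH^2=1$. Put $Q=\lceil C/(\gamma\varepsilon)\rceil$.

*Case $p\le C_0\ln Q$.* Use independent Gaussian landmarks $\xi_1,\dots,\xi_m$, and let
$$g(x)=\frac1m\sum_iH(\xi_i)(\xi_i\cdot x)^p/\sqrt{p!}.$$
By (9), its mean is $f(x)$. Hypercontractivity [12] gives $\mathbb EH^4\le9^p$, and $\mathbb E\zeta^{4p}\le(4p)^{2p}$. So the variance is at most $3^p(4p)^p/(p!\,m)\le33^p/m$. By Chebyshev's inequality, $m=\lceil2\cdot33^p/(\varepsilon\gamma^2)\rceil=Q^{O(1)}$ suffices.

*Case $p>C_0\ln Q$.* Set $\mu=\gamma e^{-3}p^{-1/4}$ and $m=\lceil36Q^3p/\mu^2\rceil$. Draw independent Gaussian vectors $z_1,\dots,z_Q,\xi_1,\dots,\xi_m$, and use the $Qm(p+1)$ landmarks $z_b+s\xi_i$.

Let $L=\sqrt{\ln Q}$, and let $t$ range over the numbers $L(\sqrt p+j)$ for integers $0\le j\le2\sqrt p$. There are at most $3\sqrt p$ such values. Fix $x$, and write $a_b=z_b\cdot x$ and $a^*=\max_b|a_b|$. Since $\Pr[|\zeta|\ge L]=\Omega(Q^{-1/2}/L)$, we have $L\le a^*\le3L$ except with probability $2/Q$. Condition on such $z_b$, and define
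$$\Psi(\xi)=\sum_{b,t}a_b^p\cos\Big(\frac{t\,\xi\cdot x}{a_b}-\frac{\pi p}2\Big).$$
By (9),
$$\mathbb E[H\Psi]=f(x)\sum_{b,t}|a_b|^p\,\chi(t/|a_b|),\qquad\text{where }\chi(\nu)=\nu^pe^{-\nu^2/2}/\sqrt{p!}.$$
Every summand is nonnegative, and some $t$ has $t/a^*\in[\sqrt p-1,\sqrt p]$. On this interval $(\ln\chi)''\ge-5$, and $(\ln\chi)'(\sqrt p)=0$. With $p!\le e\sqrt p\,(p/e)^p$, this gives $\chi\ge e^{-3}p^{-1/4}$ there. Hence $\ell(x)\mathbb E[H\Psi]\ge\mu(a^*)^p$. Since $|\Psi|\le3Q\sqrt p\,(a^*)^p$, Chebyshev's inequality shows that, except with probability $1/Q$,
$$\ell(x)\cdot\frac1m\sum_iH(\xi_i)\Psi(\xi_i)\ge\frac\mu2(a^*)^p.\tag{10}$$

Obtain $g$ from the average in (10) by replacing $\cos(v-\pi p/2)$ with its Taylor polynomial in $v$ of degree $p-1$. Each term becomes a form of degree $p$ in $z_b\cdot x$ and $\xi_i\cdot x$, with coefficients independent of $x$. So $g$ is a combination of our features.

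Except with probability $2me^{-p/1058}+1/Q\le2/Q$, we have $|\xi_i\cdot x|\le\sqrt p/23$ for all $i$, and $\frac1m\sum_i|H(\xi_i)|\le Q$. Each term of $\Psi(\xi_i)$ then changes by at most
$$|t\,\xi_i\cdot x|^p/p!\le(3eL/23)^p\le e^{-p}(a^*)^p.$$
So the average changes by at most $3Q^2\sqrt p\,e^{-p}(a^*)^p$, which is less than $\frac\mu2(a^*)^p$ for large $C_0$. Thus $g$ errs at $x$ with probability at most $5/Q\le\varepsilon/2$. ∎

The exponent this proof gives in the first case is large, and we have not tried to reduce it.

## 6 On the necessity of designing the landmarks

The exponent of $\gamma$ in Theorem 1 is optimal, by the usual counting argument. A set of $m=\lfloor1/(2\gamma^2)\rfloor$ sufficiently distant points has margin $\gamma$ under every labeling. By Sauer's lemma, separators in $d\le m$ dimensions come within error $\frac18$ of at most $(em/d)^d2^{0.55m}$ labelings. So $d=\Omega(1/\gamma^2)$ whenever $\varepsilon\le\frac18$.

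We now consider the two obvious sources of landmarks. A simple example shows that the data itself cannot give a logarithmic dependence on $1/\varepsilon$.

**Proposition 1.** *Let $\gamma\le\frac14$ and $\varepsilon\le\frac1{16}$. There is a distribution over examples with the following property. Any label-blind procedure that picks landmarks from its support, and achieves error at most $\varepsilon$ with probability $\frac12$ for each labeling of Gaussian-kernel margin $\gamma$, needs $\Omega(1/(\varepsilon\gamma^2))$ landmarks.*

*Proof.* Let $s=\lfloor1/(10\gamma^2)\rfloor$ and $m=\lfloor s/(4\varepsilon)\rfloor$. Take the uniform distribution on the basis vectors $e_1,\dots,e_m$. We may write $\phi(e_i)=e^{-1/2}u_0+\sqrt{1-1/e}\,u_i$ with the $u_i$ orthonormal. A labeling with $s$ positives is interpolated by a vector of squared norm $e+4s/(1-1/e)\le10s$, so it has margin $\gamma$.

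Choose the positives at random, and suppose $d\le m/8$. With probability at least $\frac34$, more than $s/2$ positives are not landmarks. At least $s$ negatives are not landmarks either. All non-landmarks have the same feature vector, so the error exceeds $s/(2m)>\varepsilon$. ∎

For uniformly random landmarks the obstacle is that, whatever the weights, one term usually dominates the sum, and the choice of that term ignores the label. The next lemma makes this precise. It is in the spirit of Nazarov's bound on the Gaussian surface area of a polytope (see [11]).

**Lemma 6.** *Let $v_1,\dots,v_N$ be nonzero vectors with pairwise cosines at most $\frac12$. Let $V_i=v_i\cdot\xi+b_i$, where $\xi$ is standard Gaussian and the $b_i$ are arbitrary reals. Let $G\ge\max(1,\sqrt{2\ln N})$ and $0<\beta\le1/G$. Except with probability $18\beta G+N^2e^{-G^2/2}$, some $i$ satisfies $V_i-V_j>\beta|v_i-v_j|$ for all $j\ne i$.*

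*Proof.* Consider the full-dimensional polyhedra $\Omega_i=\{\xi:V_i=\max_jV_j\}$. Let $a_{ij}$ be the integral of the Gaussian density over the common facet of $\Omega_i$ and $\Omega_j$, or zero if there is none. Its normal pointing into $\Omega_i$ is $\nu_{ij}=(v_i-v_j)/|v_i-v_j|$. Put $u_i=v_i/|v_i|$. The divergence theorem gives
$$\mathbb E[(u_i\cdot\xi)1_{\Omega_i}]=\sum_ja_{ij}\,u_i\cdot\nu_{ij}.$$
Also,
$$(u_i-u_j)\cdot\nu_{ij}=\frac{(1-u_i\cdot u_j)(|v_i|+|v_j|)}{|v_i-v_j|}\ge\frac12.$$
Summing over $i$, we get $\sum_{i<j}a_{ij}\le2\,\mathbb E\max_iu_i\cdot\xi\le2G$.

If the conclusion fails at an interior point $\xi$ of $\Omega_i$, then $\xi$ is within $\beta$ of the boundary. So $\xi=\xi'+t\nu_{ij}$, with $\xi'$ on a facet and $0\le t\le\beta$. Except with probability $N^2e^{-G^2/2}$, all $|\nu_{ij}\cdot\xi|\le G$. In that case the density at $\xi$ is at most $e^{3/2}$ times the density at $\xi'$. Such points therefore have total measure at most $e^{3/2}\beta\sum_{i\ne j}a_{ij}\le18\beta G$. ∎

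**Theorem 4.** *There is a constant $c_0>0$ for which the following holds. Let $Z$ consist of $d$ independent uniform points of the ball of radius $R$ about the origin in $\mathbb R^n$. Suppose that either*

*(a) $K$ is Gaussian, $R\ge n$, and $\ln(2d)\le c_0\min(1/\gamma,\,n^{1/3})$; or*

*(b) $K(x,z)=(x\cdot z)^p$ and $\ln(2d)\le c_0\min(1/\gamma,\,n,\,p^{1/4})$.*

*Then there is a $P$ of margin $\gamma$ on which $F_Z$ has error at least $0.45$ with probability at least $0.9$.*

*Proof.* For small $c_0$, the hypotheses force $n$ to be large and $\kappa=13\gamma\le1$. Let $m=n-2$. Let $\ell$ be a uniform sign, and let $\xi$ be a standard Gaussian vector in the last $m$ coordinates, conditioned on $|\xi|\le2\sqrt m$. Put $y=\ell\kappa e_2+\xi/\sqrt m$.

The example is $x=y$ in case (a) and $x=e_1+y/\sqrt p$ in case (b), with label $\ell$. The functions $x_2e^{-|x|^2/2}$ and $\sqrt p\,x_1^{p-1}x_2$ are coordinates of the respective maps $\phi$. They give margin at least $\kappa e^{-5/2}\ge\gamma$.

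Write a landmark as $z=(z^{(1)},z^{(2)},\sqrt m\,v)$, and let $G=C\sqrt{\ln(2d)}$. By concentration on the sphere and a union bound, with probability at least $0.9$:

- every landmark has $|z^{(1)}|,|z^{(2)}|\le G|v|$ and $|v|\ge R/(4\sqrt n)$;
- the vectors $v$ have pairwise cosines in $[-\frac12,\frac12]$.

Fix such landmarks and any separator, and discard the landmarks with coefficient zero. Put $\beta=1/(400G)$. For small $c_0$ we have $\kappa G\le\beta/4$.

In case (a), the separator is a positive multiple of $\sum_i\pm e^{Y_i}$, where $Y_i=z_i\cdot x+b_i$. In case (b), absorb the magnitudes of the coefficients into the landmarks, list both $z$ and $-z$ for each landmark, and put $Y_i=\sqrt p\,z_i\cdot x$. In both cases
$$Y_i=V_i+\ell\kappa z_i^{(2)},$$
where the $V_i$ are as in Lemma 6 and do not depend on $\ell$.

With probability at least $0.9$ over $\xi$, the conclusion of Lemma 6 holds for some $i$, and also $|v_i\cdot\xi|\le G|v_i|$. The cosine bound gives $|v_i-v_j|\ge(|v_i|+|v_j|)/2$. So for both values of $\ell$,
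$$Y_i-Y_j\ge\beta|v_i|/4\qquad\text{for all }j\ne i.$$
In case (a), this gap is at least $\beta\sqrt n/16>\ln d$. In case (b), $0<Y_i\le3G\sqrt p\,|v_i|$, so every other landmark has
$$|Y_j/Y_i|^p\le e^{-\beta\sqrt p/(12G)}<1/d.$$
In both cases a single term fixes the sign of the separator, and that sign is the same for both labels. The error is therefore at least $0.45$. ∎

Finally, a radius-free scheme cannot preserve the margin, even if a linear map is applied afterwards, as it is in the margin-preserving mappings of [2].

**Proposition 2.** *Let $K$ be Gaussian and $R$ a positive integer. Let a set $Z$ of $d$ landmarks and a matrix $\Gamma$ be drawn without access to the data. There is a two-point set of margin $0.4$ in the ball of radius $R$ that, with probability at least $\frac12$, has no separator of margin above $\pi d/R$ under $x\mapsto\Gamma F_Z(x)$.*

*Proof.* Let $\theta_i$ be the angle between the images of $ie_1$ and $(i+1)e_1$, taken to be 0 if either image vanishes. An exponential sum in one variable with $d$ terms changes sign at most $d-1$ times. A random hyperplane separates the two images with probability $\theta_i/\pi$. Hence $\sum_{i=0}^{R-1}\theta_i\le\pi d$.

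So some fixed $i$ has $\theta_i\le2\pi d/R$ with probability at least $\frac12$. Give these two points opposite labels. Their margin is $\sqrt{(1-e^{-1/2})/2}>0.4$ under $K$, and at most $\sin(\theta_i/2)$ after the mapping. ∎

## 7 Discussion and Open Problems

For the Gaussian and polynomial kernels, the plain similarity features can be fixed before any data arrives. They work for a different reason than landmarks drawn from the data. The span of sampled examples contains a short vector that imitates the target. Our landmarks instead imitate a good classifier up to a positive factor that varies enormously from place to place, which a separator through the origin does not notice. The price is that the coefficients range over many orders of magnitude. These are results about what the features can express, and we do not propose them as a numerical method.

Having oblivious landmarks is a stronger property than having an oblivious mapping. The kernel $e^{-|x-z|}$ on the line has random Fourier features. But all points to the right of the landmarks have proportional feature vectors, so no oblivious scheme works for it. Which kernels have oblivious landmarks? In particular, does the Gaussian kernel on $\{0,1\}^n$ have them, when the landmarks must also be Boolean?

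Two quantitative questions remain. We do not know whether the factor $\gamma^{-o(1)}$ in Theorem 1 can be made polylogarithmic, or whether the bound in Theorem 3 can be made independent of the degree.
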